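# SHARP CONDITION NUMBER BOUNDS FOR TWO-LEVEL SCHWARZ PRECONDITIONERS BASED ON LOCAL SPSD SPLITTINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Al Daas and Grigori construct coarse spaces for a symmetric positive definite (SPD) matrix from local semidefinite splittings and a threshold $\tau$. They bound the condition number of two-level additive Schwarz by $(k_c+1)(2+(2k_c+1)k_m\tau)$, where $k_c$ is the coloring constant and $k_m$ may be of the order of the number $N$ of subdomains. For $\tau\ge1$ we lower this bound to $(1+\vartheta)^2k_m\tau$, where $\vartheta\le k_c$ is a Lovász number. For the smallest coarse space of their class, defined by exact Schur complements, we show that $k_m$ can be replaced by $9\mu(\tau)$, where $\mu(\tau)$ is a vertex count in the subdomain graph. When this graph is a path, the condition number is at most $18\tau(1+\sqrt\tau)^2$ for every SPD matrix and every $N$. For each connected graph with $N\ge3$ and each $\tau\ge8$, the worst case is at least $\tau\mu(\tau)/128$. On vertex-transitive graphs the constant $(1+\vartheta)^2$ is exact as $\tau\to\infty$. Using basis vectors with larger supports, but no more of them, we also obtain bounds independent of $N$ for decompositions of bounded width and, with a necessarily exponential dependence on $\tau$, for two-dimensional decompositions. In three dimensions no such bound holds.

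**Key words.** preconditioners, domain decomposition, coarse spaces, condition number, Hardy inequality

**AMS subject classifications.** 65F08, 65F10, 65N55

## 1. Introduction

Consider a linear system

$$Ax=b,\tag{1.1}$$

where $A\in\mathbb R^{n\times n}$ is sparse and SPD. With a preconditioner $M$, the standard bound on the number of conjugate gradient iterations is proportional to the square root of the spectral condition number $\kappa(M^{-1}A)$. Additive Schwarz preconditioners split the unknowns into $N$ overlapping subdomains and solve a problem on each. A coarse space is added to keep the condition number from growing with $N$ [15].

The GenEO coarse space [14] achieves this by means of local eigenvalue problems that involve finite element matrices. Al Daas and Grigori [1] identified the algebraic structure behind it. Given local symmetric positive semidefinite (SPSD) splittings $\tilde A_i$ with $\sum_i\tilde A_i\preceq k_mA$, and a threshold $\tau$, they define a coarse space, called ALS, and prove [1, Theorem 4.5]

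$$\kappa(M^{-1}A)\le(k_c+1)\bigl(2+(2k_c+1)k_m\tau\bigr).\tag{1.2}$$

Exact Schur complements give the largest splittings, and hence the fewest coarse vectors. The resulting space is called the *upper ALS*. The only bound on $k_m$ given for it in [1] is $k_m\le N$. Thus (1.2) does not say whether the smallest member of the class is scalable.

Later algebraic methods use other splittings [2, 3] or a second coarse space [6]. For example, $k_m\le k_c$ holds for the splitting in [3], but before truncation each subdomain contributes as many vectors as it has boundary unknowns. For additive Schwarz with exact local solvers, the abstract theory of Spillane [13] gives, in our notation, $(k_c+1)(2k_c+1)\max\{1,k_m\tau\}$. Krzysik, Southworth, and Al Daas [8] obtain smaller constants for a multiplicative method, assuming a Gram representation of $A$. We know of no analysis of the upper ALS that avoids $k_m$.

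We determine the worst-case behavior of the upper ALS on every connected subdomain graph $\mathcal G$ with $N\ge3$ vertices. Let $\kappa^*(\mathcal G,\tau)$ be the supremum of $\kappa(M^{-1}A)$ for the upper ALS over all SPD matrices, decompositions with graph $\mathcal G$, and partitions of unity. Our main result is

$$\frac{\tau\,\mu(\tau)}{128}\le\kappa^*(\mathcal G,\tau)\le9(1+\vartheta)^2\,\tau\,\mu(\tau).\tag{1.3}$$

The upper bound holds for $\tau\ge1$ and the lower bound for $\tau\ge8$. The numbers $\vartheta\le k_c$ and $\mu(\tau)$ depend on $A$ only through $\mathcal G$. If $\ell$ is the number of subdomains whose removal leaves $\mathcal G$ connected, then

$$\ell-1\le\mu(\tau)\le\min\{N,(\ell-1)\lceil\tau\rceil\}.\tag{1.4}$$

For a decomposition into strips or slabs, $\ell=2$. The condition number is then $O(\tau^2)$, whereas (1.2) can be of order $N\tau$. If no single subdomain disconnects $\mathcal G$, then (1.3) shows that the factor $N$ cannot be removed. For such graphs we ask whether other coarse vectors, in no greater number, can remove it. They can for bounded width and in two dimensions, and they cannot in three dimensions.

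Section 2 recalls the preconditioner. Section 3 proves a Hardy inequality for SPD matrices, which takes the place of the inequality defining $k_m$. Section 4 contains the upper bounds and section 5 the lower bounds. Section 6 concludes.

**Notation.** We equip $\mathbb R^n$ with $\langle u,v\rangle=u^\top Av$ and its norm $\|\cdot\|$. Orthogonality and adjoints, written $T^*$, refer to this inner product.

The unknowns are partitioned into $N\ge2$ interior sets. Adding to the $i$th set its neighbors in the graph of $A$ gives the overlapping set $\mathcal N_i$, with restriction matrix $R_i$. Our upper bounds hold for any other overlap as well. The nonnegative diagonal matrices $D_i$ form a partition of unity:

$$T_i=R_i^\top D_iR_i,\qquad\sum_{i=1}^NT_i=I.$$

Let $\Pi_i$ be the orthogonal projection on $V_i=\operatorname{range}(R_i^\top)$, and let $H=\sum_{i=1}^N\Pi_i$. For a coarse space $\mathcal S$ with orthogonal projection $\Pi_0$, the two-level additive Schwarz preconditioner is given by $M^{-1}A=\Pi_0+H$.

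In the *subdomain graph* $\mathcal G$, distinct $i,j\in\{1,\dots,N\}$ are adjacent if $R_iAR_j^\top\ne0$. Otherwise $V_i\perp V_j$ and $\mathcal N_i\cap\mathcal N_j=\emptyset$. The chromatic number of $\mathcal G$ is $k_c$. We assume that $\mathcal G$ is connected, since otherwise (1.1) decouples. A *cut vertex* is a vertex whose removal disconnects $\mathcal G$. Throughout, $\tau\ge1$.

## 2. Background

### 2.1. Auxiliary lemma

Define

$$\vartheta=\max\{\lambda_{\max}(B):\ B\succeq0,\ B_{ii}=1,\ B_{ij}=0\text{ for distinct nonadjacent }i,j\}.\tag{2.1}$$

This is the Lovász number of the complement of $\mathcal G$, and $1\le\vartheta\le k_c$ [10]. The next lemma passes from an estimate on $\mathcal S^\perp$ to the additive preconditioner. Sharp comparisons of this kind are due to Notay and Napov [12]. We prove the form that we need.

**Lemma 2.1.** *Let $\theta\ge1$. Suppose that every $w\perp\mathcal S$ has a decomposition $w=w_0+\sum_{i=1}^Nw_i$ with $w_0\in\mathcal S$, $w_i\in V_i$, and $\sum_{i=1}^N\|w_i\|^2\le\theta\|w\|^2$. Then*

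$$\kappa(M^{-1}A)\le(1+\vartheta)^2\theta.$$

*Proof.* The Gram matrix of any unit vectors chosen one from each $V_i$ is admissible in (2.1). Hence the summation map $\Sigma:\prod_iV_i\to\mathbb R^n$ has $\|\Sigma\|^2\le\vartheta$. Since $H=\Sigma\Sigma^*$, we get $\|H\|\le\vartheta$ and $\lambda_{\max}(M^{-1}A)\le1+\vartheta$.

For $w\perp\mathcal S$ we have $\|w\|^2=\sum_{i\ge1}\langle\Pi_iw,w_i\rangle\le\langle Hw,w\rangle^{1/2}\theta^{1/2}\|w\|$, so

$$\langle Hw,w\rangle\ge\theta^{-1}\|w\|^2.\tag{2.2}$$

Let $(\Pi_0+H)u=\lambda u$ with $u\ne0$ and $0\le\lambda<1$. Put $F=(1-\lambda)I+H$ and $w=(I-\Pi_0)u$. Then $w=Fu\ne0$. From $Hu=\lambda u-\Pi_0u$ we obtain $\langle Hu,w\rangle=\lambda\|w\|^2$. The positive operators $F$ and $H$ commute and $\|F\|\le1+\vartheta$. Therefore

$$\langle Hw,w\rangle=\langle HF^2u,u\rangle\le(1+\vartheta)\langle HFu,u\rangle=(1+\vartheta)\lambda\|w\|^2.$$

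By (2.2), $\lambda\ge((1+\vartheta)\theta)^{-1}$. Eigenvalues $\lambda\ge1$ also satisfy this bound. ∎

Under the same hypothesis, the balanced operator $\Pi_0+(I-\Pi_0)H(I-\Pi_0)$ has condition number at most $\vartheta\theta$. The decompositions of section 4 therefore apply to that variant too.

### 2.2. Local SPSD splittings and ALS

A *local SPSD splitting* for subdomain $i$ is a symmetric matrix $\tilde A_i$ that vanishes outside $\mathcal N_i\times\mathcal N_i$ and satisfies $0\preceq\tilde A_i\preceq A$. In [1] its interior rows are also prescribed, which we do not need. Let $k_m\ge1$ satisfy $\sum_i\tilde A_i\preceq k_mA$. The value $k_m=N$ is always admissible.

For a subspace $Z_i$ of local vectors, put $Y_i=R_i^\top D_iZ_i$ and let $Q_i$ be the orthogonal projection on $Y_i^\perp$. We call $Z_i$ *$\tau$-filtering* if

$$\|Q_iT_iu\|^2\le\tau\,u^\top\tilde A_iu\qquad\forall u\in\mathbb R^n.\tag{2.3}$$

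The left side is the squared distance from $T_iu$ to $Y_i$, so [1, Definition 4.1] implies (2.3). By an *ALS* we mean a space $\mathcal S=\sum_iY_i$ obtained from $\tau$-filtering subspaces.

The *upper splitting* is $\tilde A_i=R_i^\top S_iR_i$, where $S_i=(R_iA^{-1}R_i^\top)^{-1}$ is the Schur complement of $A$ on $\mathcal N_i$. For the *upper ALS*, $Z_i$ is spanned by the solutions of

$$G_iz=\lambda S_iz,\qquad\lambda>\tau,\qquad\text{where }G_i=D_iR_iAR_i^\top D_i.\tag{2.4}$$

We write $m_i$ for the dimension of this space.

**Lemma 2.2.** *For the upper ALS, $Y_i$ is the spectral subspace of $T_iT_i^*$ for the eigenvalues greater than $\tau$, and (2.3) holds. Every ALS with threshold $\tau$ has $\dim Y_i\ge m_i$.*

*Proof.* We have $T_i^*T_i=A^{-1}R_i^\top G_iR_i$. For $\lambda>0$, the map $z\mapsto u=A^{-1}R_i^\top S_iz$ is a bijection from the $\lambda$-eigenspace of the pencil $(G_i,S_i)$ to that of $T_i^*T_i$, with inverse $R_i$. Moreover $T_iu=R_i^\top D_iz$, and $T_i$ maps this eigenspace bijectively to that of $T_iT_i^*$. This identifies $Y_i$. Expanding $R_iu$ in $S_i$-orthonormal eigenvectors gives (2.3) for every $u$.

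For any ALS, (2.3) gives $\|Q_iT_i\|^2\le\tau$. Thus $T_i$ is within $\sqrt\tau$ of the operator $(I-Q_i)T_i$, whose rank is at most $\dim Y_i$. So at most $\dim Y_i$ singular values of $T_i$ exceed $\sqrt\tau$. ∎

## 3. A Hardy inequality for an SPD matrix

The proof of (1.2) adds the inequalities (2.3). By Lemma 2.2, the upper ALS also satisfies $\|Q_iT_iT_i^*\|\le\tau$. We show that this additional property permits summation along nested separators, with a constant independent of their number.

**Definition 3.1.** *Sets of subdomains $J_1,\dots,J_p$ form a* separating chain *if there are partitions $\{1,\dots,N\}=J_t^-\cup J_t\cup J_t^+$ such that no edge of $\mathcal G$ joins $J_t^-$ to $J_t^+$, and $J_t^-\cup J_t\subset J_{t+1}^-$ for $t<p$. The sets $J_t^\pm$ may be empty.*

Taking complements gives $J_{t+1}\cup J_{t+1}^+\subset J_t^+$. Let $P_t^-$, $P_t$, and $P_t^+$ be the orthogonal projections on the sums of the $V_i$ over $J_t^-$, $J_t$, and $J_t^+$, respectively. Since $P_t^-P_t^+=0$, the operator

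$$E_t=I-P_t^--P_t^+$$

is an orthogonal projection.

**Lemma 3.2** (Hardy inequality). *Every separating chain satisfies*

$$\sum_{t=1}^p\|P_tE_tu\|^2\le2\|u\|^2\qquad\forall u\in\mathbb R^n.\tag{3.1}$$

*Proof.* Take $v_t\in\operatorname{range}(P_t)$ and set

$$a_t=(I-P_t^-)v_t,\qquad b_t=(I-P_t^+)v_t,\qquad c_t=E_tv_t.$$

Then $a_t+b_t=v_t+c_t$ and $\|a_t\|^2+\|b_t\|^2=\|v_t\|^2+\|c_t\|^2$.

For $s<t$, the vector $a_s$ lies in the range of $P_t^-$, to which $a_t$ is orthogonal. So the $a_t$ are mutually orthogonal, and by symmetry so are the $b_t$. For $s\ne t$, the vector $v_s$ lies in the range of $P_t^-$ or of $P_t^+$, so $\langle c_t,v_s\rangle=0$. Also $\langle c_t,v_t\rangle=\|c_t\|^2$.

Writing $a,b,c,v$ for the sums over $t$, we obtain

$$\|v\|^2+2\sum_t\|c_t\|^2+\|c\|^2=\|a+b\|^2\le2\|a\|^2+2\|b\|^2=2\sum_t\|v_t\|^2+2\sum_t\|c_t\|^2.$$

Hence the map $(v_t)_t\mapsto\sum_tE_tv_t$ has norm at most $\sqrt2$. Its adjoint is $u\mapsto(P_tE_tu)_t$. ∎

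*Remark 3.3.* The proof also applies to the nonoverlapping blocks of a block tridiagonal SPD matrix. It then gives

$$\sum_tu_t^\top S_tA_{tt}^{-1}S_tu_t\le2\,u^\top Au,\qquad S_t=\bigl((A^{-1})_{tt}\bigr)^{-1}.$$

For $A=\operatorname{tridiag}(-1,2,-1)$ we have $S_t\ge1/t$, and we recover the classical inequality $\sum_tu_t^2/t^2\le4\,u^\top Au$ with its optimal constant. For scalar Schrödinger operators, Hardy weights built from Green functions are well known [5, 7]. The two orthogonal families in the proof correspond to forward and backward block elimination; see [11].

Given a separating chain and $\sigma\ge1$, define

$$\mathcal T_t:\mathbb R^n\to\prod_{i\in J_t}V_i,\qquad\mathcal T_tu=(T_iu)_{i\in J_t}.$$

The product carries the sum of the inner products. Let $\mathcal Q_t$ be the spectral projection of $\mathcal T_t\mathcal T_t^*$ for the interval $[0,\sigma]$.

**Proposition 3.4.** *Let $\beta=1$ if every $J_t$ is a singleton, and $\beta=\vartheta$ otherwise. Then*

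$$\sum_{t=1}^p\|\mathcal Q_t\mathcal T_tu\|^2\le2\sigma\bigl(1+\sqrt{\beta\sigma}\bigr)^2\|u\|^2\qquad\forall u\in\mathbb R^n.\tag{3.2}$$

*Proof.* Put $P_0^-=P_{p+1}^+=0$, $h_t=E_tu$, and

$$r_t=(P_t^--P_{t-1}^-)u+(P_t^+-P_{t+1}^+)u.$$

A subdomain in $J_t$ shares no unknown with a subdomain in $J_{t-1}^-$ or $J_{t+1}^+$. Hence $\mathcal T_tP_{t-1}^-=\mathcal T_tP_{t+1}^+=0$, and $\mathcal T_tu=\mathcal T_th_t+\mathcal T_tr_t$.

The two terms of $r_t$ are orthogonal, and each is an increment of a monotone sequence of orthogonal projections applied to $u$. Thus $\sum_t\|r_t\|^2\le2\|u\|^2$. Since $\|\mathcal Q_t\mathcal T_t\|^2\le\sigma$,

$$\sum_t\|\mathcal Q_t\mathcal T_tr_t\|^2\le2\sigma\|u\|^2.\tag{3.3}$$

Next, $T_i^*=T_i^*\Pi_i$ for all $i$, and $\Pi_ih_t=0$ for $i\notin J_t$. The identity $\sum_iT_i^*=I$ therefore gives

$$h_t=\mathcal T_t^*g_t,\qquad g_t=(\Pi_ih_t)_{i\in J_t}.$$

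Here $\|g_t\|^2=\sum_{i\in J_t}\|\Pi_iP_th_t\|^2\le\beta\|P_th_t\|^2$. By $\|\mathcal Q_t\mathcal T_t\mathcal T_t^*\|\le\sigma$ and Lemma 3.2,

$$\sum_t\|\mathcal Q_t\mathcal T_th_t\|^2\le2\beta\sigma^2\|u\|^2.\tag{3.4}$$

The triangle inequality combines (3.3) and (3.4) into (3.2). ∎

## 4. Stable decompositions and condition number bounds

We begin with the bound that applies to the whole class, GenEO included.

**Theorem 4.1.** *Every ALS with threshold $\tau\ge1$ satisfies*

$$\kappa(M^{-1}A)\le(1+\vartheta)^2k_m\tau.$$

*Proof.* Write

$$u=\sum_i(I-Q_i)T_iu+\sum_iQ_iT_iu.\tag{4.1}$$

The first sum lies in $\mathcal S$, and $Q_iT_iu\in V_i$ because $Y_i\subset V_i$. By (2.3), $\sum_i\|Q_iT_iu\|^2\le k_m\tau\|u\|^2$. Apply Lemma 2.1. ∎

### 4.1. The upper ALS

Fix a vertex $o$ of $\mathcal G$ that is not a cut vertex, for example a leaf of a spanning tree. Call $i$ an *ancestor* of $j\ne i$ if every path from $o$ to $j$ contains $i$. This is the ancestor relation of a tree rooted at $o$, the *dominator tree* [9]. The *height* of a vertex is the largest number of edges on a descending path from it in this tree.

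**Definition 4.2.** *$\mu(\tau)$ is the number of vertices of height less than $\tau$.*

The results below hold for every choice of $o$. Let $\nu_h$ be the number of vertices of height $h$. The leaves are the vertices other than $o$ that are not cut vertices, so $\nu_0=\ell-1$. Every vertex of height $h+1$ has a child of height $h$, so

$$\nu_0\ge\nu_1\ge\nu_2\ge\cdots.\tag{4.2}$$

This proves (1.4).

**Theorem 4.3.** *For every SPD matrix, every partition of unity, and every $\tau\ge1$, the upper ALS satisfies*

$$\kappa(M^{-1}A)\le(1+\vartheta)^2\,\tau\,\min\Bigl\{k_m,\ 9\mu(\tau),\ 2(\ell-1)(1+\sqrt\tau)^2\Bigr\}.\tag{4.3}$$

*In particular, if $\mathcal G$ is a path, then $\kappa(M^{-1}A)\le18\tau(1+\sqrt\tau)^2$.*

*Proof.* The first entry of the minimum is Theorem 4.1. For the others we use (4.1) and Lemma 2.1 with a different estimate of $\sum_i\|Q_iT_iu\|^2$.

Let $o=i_1,\dots,i_p$ be a descending path from the root of the dominator tree. Put $J_t=\{i_t\}$, let $J_t^+$ be the set of descendants of $i_t$ (excluding $i_t$), and let $J_t^-$ contain the remaining vertices. The set $J_t^-$ consists exactly of the vertices that can be reached from $o$ without visiting $i_t$, so no edge joins it to $J_t^+$. Also $J_{t+1}\cup J_{t+1}^+\subset J_t^+$. We thus have a separating chain.

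With $\sigma=\tau$, Lemma 2.2 gives $\mathcal Q_t\mathcal T_t=Q_{i_t}T_{i_t}$. Proposition 3.4 yields

$$\sum_{t=1}^p\|Q_{i_t}T_{i_t}u\|^2\le2\tau(1+\sqrt\tau)^2\|u\|^2.\tag{4.4}$$

The $\ell-1$ paths from the root to the leaves cover all vertices. This proves the third entry.

For the second entry, let $r=\lceil\tau\rceil$. Each of the $\mu(\tau)$ vertices of height less than $r$ contributes at most $\tau\|u\|^2$. Every other vertex lies on a path from the root to a vertex of height exactly $r$. By (4.2), there are $\nu_r\le\mu(\tau)/r$ such paths. Since $(1+\sqrt\tau)^2\le4r$, (4.4) gives

$$\sum_i\|Q_iT_iu\|^2\le\Bigl(\tau\mu(\tau)+\frac{\mu(\tau)}r\,8\tau r\Bigr)\|u\|^2=9\tau\mu(\tau)\|u\|^2.$$

Finally, a path has $\ell=2$ and $\vartheta\le k_c=2$. ∎

*Remark 4.4.* The result for paths cannot be obtained by estimating $k_m$ in (1.2). Take $A=\operatorname{tridiag}(-1,2,-1)$ and $N$ intervals of equal length at least $3$, and let $u_x=\min\{x,n+1-x\}$. Then $u^\top Au\le n+1$ and $(A^{-1})_{xx}\le u_x$. For $x\in\mathcal N_i$, the upper splitting satisfies $u^\top\tilde A_iu\ge u_x^2/(A^{-1})_{xx}\ge u_x$. Averaging over each interval gives $\sum_iu^\top\tilde A_iu\ge N(n+1)/4$. Hence $k_m\ge N/4$.

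### 4.2. Layered coarse space

Any decomposition can be arranged as a chain by grouping subdomains. A *level structure* is a partition $J_1,\dots,J_p$ of all subdomains such that each edge lies within a level or joins consecutive levels. Breadth-first search produces one. It is a separating chain, with $J_t^-$ and $J_t^+$ the unions of the earlier and later levels. Its width is $k_w=\max_t|J_t|$. Define

$$\mathcal S_\sigma=\sum_{t=1}^p\Bigl\{\sum_{i\in J_t}y_i:\ (y_i)_{i\in J_t}\in\ker\mathcal Q_t\Bigr\}.$$

This requires one eigenvalue problem per level, and each basis vector is supported on the subdomains of one level. The subdomain solves are unchanged.

**Theorem 4.5.** *For every SPD matrix, every level structure, and every $\sigma\ge1$, the coarse space $\mathcal S_\sigma$ gives*

$$\kappa(M^{-1}A)\le2(1+\vartheta)^2\sigma\bigl(1+\sqrt{\vartheta\sigma}\bigr)^2.$$

*Moreover, $\dim\mathcal S_\sigma\le\sum_i\dim Y_i$ for every ALS with $\tau\min\{k_m,k_w\}\le\sigma$. In particular, $\dim\mathcal S_{k_w\tau}\le\sum_im_i$.*

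*Proof.* For $i\in J_t$, let $u_i$ be the $i$th component of $\mathcal Q_t\mathcal T_tu$. Then $u-\sum_iu_i\in\mathcal S_\sigma$. The first claim follows from Proposition 3.4 and Lemma 2.1.

For an ALS as in the statement, (2.3) gives $\sum_{i\in J_t}\|Q_iT_iu\|^2\le\sigma\|u\|^2$. Thus $\mathcal T_t$ is within $\sqrt\sigma$ of an operator of rank at most $\sum_{i\in J_t}\dim Y_i$. This sum therefore bounds $\dim\ker\mathcal Q_t$. ∎

For an elongated domain with boundedly many subdomains per level, $\sum_im_i$ vectors thus suffice for a bound $O(\tau^2)$ independent of $N$.

### 4.3. Two-dimensional decompositions

A *planar layout of multiplicity $k_p$* is a map $\pi:\{1,\dots,N\}\to\mathbb Z^2$ that takes each value at most $k_p$ times and satisfies $|\pi(i)-\pi(j)|_\infty\le1$ for adjacent $i,j$.

Given an ALS, set $\mathcal S'=\sum_iT_i^*Y_i$. For the upper ALS, this amounts to extending the eigenvectors (2.4) with minimal energy instead of multiplying them by $D_i$. The basis of $\mathcal S'$ is in general not locally supported.

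**Theorem 4.6.** *Suppose that $\mathcal G$ has a planar layout of multiplicity $k_p$. For every ALS with threshold $\tau\ge1$, the space $\mathcal S'$ has dimension at most $\sum_i\dim Y_i$ and gives*

$$\kappa(M^{-1}A)\le18(1+\vartheta)^2k_p\tau\exp(256k_p^2\tau).$$

*Proof.* The dimension bound is immediate. We combine a discrete IMS localization formula (cf. [4]) with the logarithmic cutoff familiar from the recurrence of $\mathbb Z^2$ and from Mermin–Wagner arguments.

Let $\ln\rho=128k_p^2\tau$. Put $f(0)=1$, $f(r)=\max\{0,1-\ln r/\ln\rho\}$ for $r\ge1$, and $\phi(x)=f(|x|_\infty)$ for $x\in\mathbb Z^2$. Then $a:=\sum_x\phi(x)^2\le9\rho^2$.

Let $|e|_\infty=1$. For $r\ge1$, at most $16r$ points $x$ have $\{|x|_\infty,|x+e|_\infty\}=\{r,r+1\}$, and $0\le f(r)-f(r+1)\le1/(r\ln\rho)$. Hence

$$\sum_x\bigl(\phi(x+e)-\phi(x)\bigr)^2\le\frac{16}{\ln\rho}\sum_{r\ge1}\bigl(f(r)-f(r+1)\bigr)=\frac1{8k_p^2\tau}.\tag{4.5}$$

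Let $u\perp\mathcal S'$ and $v_i=T_iu$. Then $v_i\perp Y_i$, so $\|v_i\|^2\le\tau u^\top\tilde A_iu$ by (2.3). Define $u^x=\sum_j\phi(\pi(j)-x)v_j$. If $\pi(i)=x$, then $R_iu^x=R_iu$, because the weight equals $1$ for $j=i$ and for all neighbors of $i$. Since $\tilde A_i$ is local and $\tilde A_i\preceq A$, we get $\|v_i\|^2\le\tau\|u^x\|^2$. Thus

$$\sum_i\|v_i\|^2\le k_p\tau\sum_x\|u^x\|^2.\tag{4.6}$$

With $b_{jk}=\sum_x(\phi(\pi(j)-x)-\phi(\pi(k)-x))^2$, expansion of the squares gives

$$\sum_x\|u^x\|^2=a\|u\|^2-\frac12\sum_{j,k}b_{jk}\langle v_j,v_k\rangle.$$

A term of the last sum vanishes unless $j,k$ are adjacent and $\pi(j)\ne\pi(k)$. Each $j$ has at most $8k_p$ such neighbors. By (4.5),

$$\sum_x\|u^x\|^2\le a\|u\|^2+\frac1{2k_p\tau}\sum_j\|v_j\|^2.$$

Together with (4.6), this yields $\sum_i\|v_i\|^2\le2k_p\tau a\|u\|^2$. Apply Lemma 2.1 to $u=\sum_iv_i$. ∎

## 5. Worst-case examples

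Let $\mathcal G$ be a connected graph with $N\ge3$ vertices. Form a graph $\mathcal G'$ by replacing each edge $ij$ with the path $i,\ (i,j),\ (j,i),\ j$. We call the node $i$ a *hub*, the nodes $(i,j)$ its *ports*, and the middle edge a *link*. Hub $i$ and its ports form *cell* $i$.

In all our examples, the unknowns in cell $i$ are the interior of subdomain $i$. The overlap is one layer, as in [1], and $D_i$ equals $1$ on the interior and $0$ elsewhere.

### 5.1. A family of test matrices

The construction borrows the idea of additive secret sharing. A global quantity $s$ is split into summands that can be changed at almost no cost in energy, provided their sum is fixed. The local eigenvalue problems select these changes and miss $s$.

Let $\mathcal L$ be a nonempty set of vertices $k$ such that $\mathcal G-k$ has at most two components. Let $\mathcal A_k$ be the component containing $o$, or the only component if $k=o$. Let $\mathcal B_k$ be the other component, possibly empty. A vector $u$ consists of one scalar field $u^k$ on the nodes of $\mathcal G'$ for each $k\in\mathcal L$. Define

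$$\psi(u)=\sum_{k\in\mathcal L}\sum_{xy}\bigl(u^k(x)-u^k(y)\bigr)^2,$$

where the inner sum runs over all edges of $\mathcal G'$ except the links at cell $k$. The kernel $\mathcal R$ of $\psi$ consists of the vectors with

$$u^k=\begin{cases}c_k&\text{on the cells of }\mathcal A_k,\\c_k+\xi_k&\text{on cell }k,\\c_k+\xi_k+\zeta_k&\text{on the cells of }\mathcal B_k.\end{cases}$$

We set $\zeta_k=0$ if $\mathcal B_k=\emptyset$. Put $s=\sum_kc_k$, and let $\mathcal K\subset\mathcal R$ be the space of constant fields with sum zero. For $\gamma>0$, define on $\mathcal R$

$$q(u)=\xi^\top B\xi+\zeta^\top\zeta+\gamma s^2.\tag{5.1}$$

Either $B=I$, or $\mathcal G$ has no cut vertex, $\mathcal L$ contains all vertices, and $B$ is a positive definite matrix admissible in (2.1). The form $q$ is positive definite on $\mathcal R/\mathcal K$.

On $\mathcal R$, the number $\xi_k$ is the jump of $u^k$ across any link between cell $k$ and a cell of $\mathcal A_k$. Likewise $\zeta_k$ is its jump across a link to $\mathcal B_k$. The number $s$ is the sum of the fields at a port of cell $o$, minus the jump $\xi_o$ at that port if $o\in\mathcal L$. We substitute these expressions in (5.1), using the link between cells $j$ and $k$ for the product $\xi_j\xi_k$. This extends $q$ to all vectors as a sum of terms that each involve only the two ends of one link. All the substituted expressions vanish on $\mathcal K$.

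Let $L$ act on each field as the graph Laplacian of $\mathcal G'$, and define $A$ by

$$u^\top Au=q(u)+\varepsilon^{-2}\psi(u)+\eta\,u^\top(I+L)u.$$

Given any fixed complement $\mathcal R'$ of $\mathcal R$, write $u=u_R+\varepsilon z$ with $u_R\in\mathcal R$ and $z\in\mathcal R'$. Since $\psi$ is positive definite on $\mathcal R'$, for $\eta=0$ we have, uniformly in $u$,

$$u^\top Au=(1+O(\varepsilon))\bigl(q(u_R)+\psi(z)\bigr).\tag{5.2}$$

For small $\varepsilon$, the matrix $A$ is therefore SPSD with kernel $\mathcal K$ when $\eta=0$, and SPD when $\eta>0$. For small $\eta>0$, each field has a nonzero entry on every edge of $\mathcal G'$. Then $\mathcal N_i$ consists of the unknowns in cell $i$ and at the ports facing it, and the subdomain graph is exactly $\mathcal G$. We keep these spaces $V_i$ at $\eta=0$.

For $j\in\mathcal L$, let $f_j(u)=\sum_ku^k(j)$ be the sum of the fields at hub $j$. Let $e_j\in\mathcal R$ be the indicator of cell $j$ in field $j$. Set

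$$\tau_j=q(e_j)\max_{u\in\mathcal R\setminus\mathcal K}\frac{f_j(u)^2}{q(u)}.$$

On $\mathcal R/\mathcal K$, let $\hat H$ be the sum of the $q$-orthogonal projections on the images of the spaces $V_i\cap\mathcal R$. Let $\hat\Pi_0$ be the $q$-orthogonal projection on $\{u:f_j(u)=0\ \forall j\in\mathcal L\}$.

**Lemma 5.1.** *Suppose that $\tau>2$ and $\tau>\tau_j$ for all $j\in\mathcal L$. For every $\delta>0$ there are $\varepsilon,\eta>0$ such that the upper ALS satisfies*

$$\lambda_{\min}(M^{-1}A)\le\lambda_{\min}(\hat\Pi_0+\hat H)+\delta,\qquad\lambda_{\max}(M^{-1}A)\ge2.$$

*If $\mathcal L$ contains all vertices, we may also require $\lambda_{\max}(M^{-1}A)\ge\lambda_{\max}(\hat\Pi_0+\hat H)-\delta$.*

*Proof.* Adjacent subdomains share an unknown, so $\lambda_{\max}\ge2$. For the other claims we let $\eta\to0$ first and then $\varepsilon\to0$.

*Step 1: the local spaces.* Fix $j\in\mathcal L$ and take $\eta=0$. In each field $k$, choose one node in each of the two or three regions on which the elements of $\mathcal R$ are constant, with hub $j$ among the chosen nodes. Let $\mathcal R'$ consist of the vectors that vanish at the chosen nodes.

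Given $u=u_R+\varepsilon z$, take $y\in\mathcal K$ agreeing with $u_R$ on cell $j$ in all fields $k\ne j$. Then

$$T_j(u-y)=f_j(u_R)e_j+\varepsilon T_jz.$$

Since $z$ vanishes at hub $j$ and each port has two edges, $\psi(T_jz)\le2\psi(z)$. With (5.2), this gives

$$\min_{y\in\mathcal K}\|T_j(u-y)\|^2\le\bigl(\max\{\tau_j,2\}+O(\varepsilon)\bigr)\,u^\top Au.\tag{5.3}$$

Take $\varepsilon$ so small that the constant is less than $\tau$ for every $j\in\mathcal L$.

Let $A_{jj}$ and $\hat S_j$ be the principal block and the Schur complement of $A$ on cell $j$. For $\eta>0$, apply the identification in Lemma 2.2 with the restriction to cell $j$, which defines the same $T_j$. It shows that $Y_j$ is spanned by the eigenvectors of $A_{jj}^{-1}\hat S_j$ with eigenvalues below $1/\tau$, extended by zero.

No nonzero element of $\mathcal K$ vanishes on a cell. The principal blocks on cell $j$ and on its complement thus remain definite at $\eta=0$, and $A_{jj}^{-1}\hat S_j$ is continuous there. At $\eta=0$ its kernel is the restriction of $\mathcal K$ to the cell. Minimizing (5.3) over the values of $u$ outside the cell shows that its other eigenvalues exceed $1/\tau$. Hence $Y_j\to T_j\mathcal K$ as $\eta\to0$.

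*Step 2: the limit $\eta\to0$.* Replace $Y_j$ by $\operatorname{range}(T_j)$ for $j\notin\mathcal L$. This cannot decrease $\lambda_{\min}$, and it changes nothing if $\mathcal L$ contains all vertices. The summands have disjoint supports, so the enlarged coarse space $\mathcal S^+$ converges to

$$\mathcal S_0=\sum_{j\in\mathcal L}T_j\mathcal K+\sum_{j\notin\mathcal L}\operatorname{range}(T_j).$$

This space is independent of $\varepsilon$, contains $\mathcal K$, and satisfies $\mathcal S_0\cap\mathcal R=\{u\in\mathcal R:f_j(u)=0\ \forall j\in\mathcal L\}$.

For an additive Schwarz preconditioner, $u^\top Mu$ is the minimum of $\sum_{i\ge0}\|u_i\|^2$ over all decompositions of $u$ into a coarse component and local components [15, Lemma 2.5]. With $M_1$ the one-level preconditioner, this reads

$$u^\top Mu=\min_{u_0\in\mathcal S^+}\bigl\{u_0^\top Au_0+(u-u_0)^\top M_1(u-u_0)\bigr\}.$$

Since $V_i\cap\mathcal K=\{0\}$, the matrix $M_1$ is continuous and definite at $\eta=0$. So $u^\top Mu$ is continuous there.

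Because $\mathcal K\subset\mathcal S_0$, the limit is the additive Schwarz form on $\mathbb R^n/\mathcal K$ for the images of $\mathcal S_0,V_1,\dots,V_N$. Let $W_\varepsilon$ be the sum of the orthogonal projections on these images. Each eigenvalue of $W_\varepsilon$ is then the limit, as $\eta\to0$, of $u^\top Au/u^\top Mu$ for a fixed vector $u$.

*Step 3: the limit $\varepsilon\to0$.* Fix $\mathcal R'$ and use the coordinates $(u_R\bmod\mathcal K,\,z)$. By (5.2), the inner product converges to $q\oplus\psi$.

Let $X$ be one of $\mathcal S_0,V_1,\dots,V_N$, and let $X'$ be its projection on $\mathcal R'$ along $\mathcal R$. Complete a basis of $X\cap\mathcal R$ to a basis of $X$, and multiply the added vectors by $\varepsilon$. Their coordinates converge to a basis of $\{0\}\oplus X'$. So the image of $X$ converges to the direct sum of the image of $X\cap\mathcal R$ and $X'$.

It follows that $W_\varepsilon$ converges to an operator that leaves $\mathcal R/\mathcal K$ invariant and equals $\hat\Pi_0+\hat H$ there. Choosing first $\varepsilon$ and then $\eta$ small proves the lemma. ∎

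### 5.2. Sharpness for the upper ALS

**Theorem 5.2.** *For every connected graph $\mathcal G$ with $N\ge3$ and every $\tau\ge8$,*

$$\kappa^*(\mathcal G,\tau)\ge\frac{\tau\mu(\tau)}{128}.$$

*Proof.* Let $r=\lceil\tau/16\rceil$. Let $\mathcal L$ consist of the vertices of height less than $r$ with at most one child in the dominator tree. For $k\ne o$, each component of $\mathcal G-k$ that does not contain $o$ contains a child of $k$. Hence $\mathcal L$ is admissible.

The vertices of height less than $r$ form a forest, in which fewer than half of the vertices have two or more children. By (4.2), $\mu(\tau)\le\mu(16r)\le16\mu(r)$. Therefore

$$|\mathcal L|\ge\mu(r)/2\ge\mu(\tau)/32.$$

Take $B=I$ and $\gamma=4/\tau$. For $j\in\mathcal L$ we have, on $\mathcal R$,

$$f_j=s+\xi_j+\sum_{k\in\mathcal L:\ j\in\mathcal B_k}(\xi_k+\zeta_k).$$

The sum runs over ancestors of $j$ of height less than $r$, of which there are at most $r-1$. Since $q(e_j)\le2$, the Cauchy–Schwarz inequality gives

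$$\tau_j\le2(\tau/4+2r-1)<3\tau/4+2\le\tau.$$

So Lemma 5.1 applies.

Write $q(\cdot,\cdot)$ for the bilinear form of $q$, and define $g\in\mathcal R/\mathcal K$ by $q(g,v)=\sum_{j\in\mathcal L}f_j(v)$. Then $\hat\Pi_0g=0$. Testing with $s=1$, $\xi=\zeta=0$ gives $q(g)\ge|\mathcal L|^2/\gamma$.

A vector $v\in V_i\cap\mathcal R$ vanishes at all other hubs, and hence outside cell $i$. Thus $q(g,v)$ equals $f_i(v)$ if $i\in\mathcal L$, and zero otherwise. A field $v^k$ can be nonzero only if $k=i$ or if $\{i\}$ is a component of $\mathcal G-k$. The latter happens for at most one $k$. The value on cell $i$ is $\xi_i$ in the first case, and $\zeta_k$ or $-\xi_k$ in the second. Hence $f_i(v)^2\le2q(v)$.

It follows that $q(\hat Hg,g)\le2|\mathcal L|$, so $\lambda_{\min}(\hat\Pi_0+\hat H)\le2\gamma/|\mathcal L|$. Lemma 5.1 gives $\kappa^*\ge|\mathcal L|/\gamma\ge\tau\mu(\tau)/128$. ∎

Theorems 4.3 and 5.2 prove (1.3). In particular, fix $\tau\ge8$ and a family of connected graphs with bounded $k_c$. The upper ALS has a uniformly bounded condition number on this family, over all SPD matrices, if and only if $\ell$ is bounded.

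The next result shows that the factor $(1+\vartheta)^2$ in Theorem 4.1 cannot be reduced. It covers periodic Cartesian arrangements of subdomains.

**Theorem 5.3.** *If $\mathcal G$ is connected and vertex-transitive and $N\ge3$, then*

$$\lim_{\tau\to\infty}\frac{\kappa^*(\mathcal G,\tau)}{\tau}=(1+\vartheta)^2N.$$

*Proof.* The upper bound is Theorem 4.1 with $k_m=N$. For the lower bound, transitivity implies that $\mathcal G$ has no cut vertex. Let $\mathcal L$ contain all vertices.

Let $B'$ attain (2.1), with a Euclidean unit eigenvector $x$ for the eigenvalue $\vartheta$. The matrix $N\operatorname{diag}(x)B'\operatorname{diag}(x)$ has trace $N$ and entry sum $N\vartheta$. Its average $B_*$ over the automorphisms of $\mathcal G$ is admissible in (2.1) and satisfies $B_*\mathbf 1=\vartheta\mathbf 1$. For $\tau>4$, take

$$B=(1-\tau^{-1/2})B_*+\tau^{-1/2}I,\qquad\gamma^{-1}=\tau-2\sqrt\tau.$$

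Then $B\mathbf 1=\vartheta_\tau\mathbf 1$, where $\vartheta_\tau\to\vartheta$. We have $f_j=s+\xi_j$ and $q(e_j)=1$, so $\tau_j=\gamma^{-1}+(B^{-1})_{jj}\le\tau-\sqrt\tau$. Lemma 5.1 applies.

Since $N\ge3$, the space $V_i\cap\mathcal R$ is spanned by $e_i$. In the coordinates $(\xi,s)$ of $\mathcal R/\mathcal K$ we thus have $\hat H(\xi,s)=(B\xi,0)$, while $\hat\Pi_0$ projects on the span of $(\mathbf 1,-1)$.

The plane spanned by $(\mathbf 1,0)$ and $(0,1)$ is invariant under $\hat\Pi_0+\hat H$. On it, the trace is $1+\vartheta_\tau$ and the determinant is

$$\frac{\vartheta_\tau\gamma}{\vartheta_\tau N+\gamma}\le\frac\gamma N.$$

The ratio $\chi\ge1$ of the two eigenvalues satisfies $\chi+2+\chi^{-1}=\operatorname{trace}^2/\det$. Hence

$$\kappa^*(\mathcal G,\tau)\ge\chi\ge(1+\vartheta_\tau)^2N(\tau-2\sqrt\tau)-3.$$

Divide by $\tau$ and let $\tau\to\infty$. ∎

### 5.3. Two and three dimensions

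**Proposition 5.4.** *There are absolute constants $c,C>0$ with the following property. Let $\mathcal G$ be the periodic grid $(\mathbb Z/m\mathbb Z)^d$ with $m\ge3$. Suppose that $d=2$ and $\tau\ge C\ln m$, or that $d=3$ and $\tau\ge C$. Then there is an SPD matrix with subdomain graph $\mathcal G$ for which every $m_i$ is zero and the one-level condition number is at least $cN$.*

*Proof.* Use one unknown per node of $\mathcal G'$, and set

$$u^\top Au=u(o)^2+\sum_{xy}(u(x)-u(y))^2,$$

with the sum over the edges of $\mathcal G'$. Below, $C_1,C_2,\dots$ are absolute constants.

The Laplacian of $\mathcal G$ has eigenvalues $\lambda_k=\sum_l4\sin^2(\pi k_l/m)\ge16|k|^2/m^2$, where $-m/2<k_l\le m/2$. The energy of the hub values on $\mathcal G$ is at most $3\|u\|^2$. Fourier expansion and the Cauchy–Schwarz inequality give, at every hub $i$,

$$(u(i)-u(o))^2\le\frac{12}N\sum_{k\ne0}\lambda_k^{-1}\,\|u\|^2\le C_1\Lambda\|u\|^2,$$

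where $\Lambda=\ln m$ for $d=2$ and $\Lambda=1$ for $d=3$. Thus $u(x)^2\le C_2\Lambda\|u\|^2$ at every node. Cells have bounded size and nodes have bounded degree, so $\|T_i\|^2\le C_3\Lambda$. By Lemma 2.2, $m_i=0$ whenever $\tau\ge C_3\Lambda$.

Every node of $\mathcal N_i$ is within three edges of a node outside $\mathcal N_i$, and $|\mathcal N_i|$ is bounded. Hence $(R_iAR_i^\top)^{-1}\preceq C_4I$. Each node lies in at most two subdomains, so $M_1^{-1}\preceq2C_4I$. Since $\mathbf 1^\top A\mathbf 1=1$, we get $\lambda_{\min}(M_1^{-1}A)\le2C_4/N$, whereas $\lambda_{\max}(M_1^{-1}A)\ge2$. ∎

In these examples, the only coarse space of dimension at most $\sum_im_i$ is the trivial one. For $d=2$, folding each coordinate gives a planar layout with $k_p=4$. Taking $m=\lfloor e^{\tau/C}\rfloor$ with $\tau$ large shows that the bound in Theorem 4.6 must grow exponentially in $\tau$. For $d=3$ and fixed $\tau\ge C$, no construction with at most $\sum_im_i$ vectors can give a bound independent of $N$ for all SPD matrices.

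## 6. Conclusion

For $\tau\ge1$, the bound (1.2) can be lowered to $(1+\vartheta)^2k_m\tau$ for every ALS, and this constant is asymptotically attained on connected vertex-transitive graphs with $N\ge3$. For the upper ALS, a Hardy inequality replaces $k_m$ by a quantity determined by the subdomain graph and the threshold. For bounded $k_c$ and $\tau\ge8$, the resulting order $\tau\mu(\tau)$ is the exact worst case on each connected graph with $N\ge3$.

The number of vectors selected by the upper ALS also suffices for a bound independent of $N$ on decompositions of bounded width and on those with a planar layout of bounded multiplicity, provided the basis is modified. It does not suffice in three dimensions. These results concern conditioning and coarse dimension, and they do not reduce the cost of forming the Schur complements.
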